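# When Edge Gradients Equal Occlusion in Nonlinear GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge gradients explain a prediction of a graph neural network (GNN) with one backward pass, while occlusion needs a forward pass per edge. He, Rafiey, Mishne and Wang proved that the two coincide layerwise for linear GNNs, and observed that they stay close for trained nonlinear ones. We determine when this agreement is forced by the architecture. We allow ReLU GNNs of any width, with arbitrary weights and features, on graphs of any size and topology. The only randomness is that edges are dropped independently with probability $q$. Let $d$ be the aggregation degree and $N=qd$. Relative to the spectral-norm bound on the total attribution, the worst-case expected $\ell_1$ distance between gradients and occlusion is $N^{-1/4+o(1)}$ at every fixed depth $L\ge2$. For growing depth, it tends to zero **if and only if** $L=o(\log^2N)$. Both statements hold for input-level and for layerwise explanations. As consequences, we describe Shapley values and the local optima of GNNExplainer's Bernoulli objective in terms of edge gradients. The main tool is a dimension-free fractional Sobolev inequality for ReLU on the Boolean cube.

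## 1 Introduction

Explainers for GNNs usually either differentiate the model or perturb its input graph. Perturbation asks the more meaningful question, since an edge is either present or absent, but differentiation is far cheaper. He et al. [9] argue that the two families are closely related. They prove that layerwise edge gradients equal layerwise occlusion for linear GNNs, and that GNNExplainer follows the sign of an edge gradient when that sign never changes. Their experiments show both effects in nonlinear networks, and they leave more general architectures to future work.

The obstacle is that deleting an edge can switch neurons on or off, and the gradient cannot see this. He et al. handle ReLU by assuming that neurons are active independently with a common probability. This does not hold in an actual network, where activations are functions of the graph. Nor does Taylor expansion help. A fixed network can put many neurons near their kinks, and a deep one can have exponentially many linear regions.

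We compare the two explanations with no assumption on the activations. Our results are the following.

1. We find the worst-case discrepancy between edge gradients and occlusion on a randomly thinned graph. It is $N^{-1/4+o(1)}$ at fixed depth, and it vanishes exactly when the depth is $o(\log^2N)$. Neither the width nor the size of the graph appears (Section 4.1).
2. We replace the independence assumption by a regularity theorem that holds for every ReLU GNN (Sections 4.2 and 4.3).
3. We derive a nonlinear version of the Positive Gradients rule of [9], and a gradient formula for Shapley values (Section 5).
4. We construct networks that attain the exponent $1/4$ and the depth threshold (Section 6).

Thus, on high-degree graphs and below the critical depth, the agreement is a property of ReLU message passing and owes nothing to training.

## 2 Related Works

Ancona et al. [3] show that several gradient and perturbation attributions coincide for linear models, and He et al. [9] develop this comparison for GNN edges. Agarwal et al. [1] bound the faithfulness and stability of individual explainers using Lipschitz constants. For language models, Zhang and Wang [20] analyze the error of a gradient approximation to activation patching under a Lipschitz-Hessian assumption, which fails at the kinks of ReLU. Balduzzi et al. [5] study how gradients decorrelate with depth at random initialization. Our bounds concern non-smooth networks with worst-case weights.

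Our proofs draw on several ideas from analysis. Bourdaud and Meyer [7] and Oswald [14] proved that $z\mapsto|z|$ is bounded on $H^{1+s}(\mathbb R^n)$ for $0<s<1/2$. Musina and Nazarov [12] studied this map through the inner product of $z^+$ and $z^-$, as we do. Theorem 4.3 is a dimension-free analogue on the cube, with control of the constant. Lemma A.1 is a discrete analogue of the square-root inequality of Lions and Villani [11]. We also use Peres's argument for the noise stability of halfspaces [16] and the positivity behind Kato's inequality [10]. Anil et al. [4] observed that ReLU attenuates gradients under spectral-norm constraints, an effect we exploit in Appendix A.5. Our deep example combines Telgarsky's sawtooth [18] with the Zeno trick of rotating by repeated projection [2].

## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $z^\pm=\max(\pm z,0)$ coordinatewise. The letters $c,C$ denote positive absolute constants that may change from line to line.

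### 3.1 Graph Neural Networks

Let $A$ be the aggregation matrix of a finite graph, where $A_{uw}$ is the weight of the arc $w\to u$. For an integer $d$, assume
$$0\le A_{uw}\le 1/d,\qquad \textstyle\sum_wA_{uw}\le1 .$$
This covers mean aggregation with minimum degree $d$. It also covers sum aggregation with maximum degree $d$, after a factor $d$ is moved into the weights.

The message $w\to u$ in layer $\ell$ is multiplied by a mask variable with index $e(\ell,w,u)\in\mathcal E$. We consider three schemes.

- **Layerwise:** one variable for each arc and layer.
- **Input-level:** one variable for each arc, shared by all layers.
- **Undirected:** one variable for each edge, shared by both directions and all layers.

The first two are the settings of [9]. Given a mask $\xi$ and features $x_u^{(0)}$, the network computes
$$z_u^{(\ell)}=b_u^{(\ell)}+U^{(\ell)}x_u^{(\ell-1)}+\sum_wA_{uw}\,\xi_{e(\ell,w,u)}W^{(\ell)}x_w^{(\ell-1)},\qquad x_u^{(\ell)}=\big(z_u^{(\ell)}\big)^+ \tag{1}$$
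and outputs $\Phi(\xi)=\sum_u\pi(u)\langle w_{\rm out},x_u^{(L)}\rangle$. Here $\pi$ is a probability vector: a point mass for node classification, or uniform for mean pooling. Layers with $W^{(\ell)}=0$ model multilayer updates and count toward $L$. A large bias makes a layer linear. Masking does not change $A$, so for sum aggregation it is the same as deleting the edge (see [8] for other aggregators).

By homogeneity, we can rescale weights, biases and features, without changing $\Phi$, so that
$$\|U^{(\ell)}\|+\|W^{(\ell)}\|\le1,\qquad |w_{\rm out}|\le1 .$$
Let $R_\ell$ be an upper bound on $|W^{(\ell)}x_w^{(\ell-1)}|$ over all nodes and binary masks, and put $M=\sum_\ell R_\ell$. With no biases and features of norm at most one, we may take $M=\sum_\ell\|W^{(\ell)}\|$.

### 3.2 Explanation Methods

For $\xi\in\{0,1\}^{\mathcal E}$, the *edge gradient* and *occlusion* attributions are
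$$\operatorname{Grad}_e(\xi)=\frac{\partial\Phi}{\partial\xi_e}(\xi),\qquad \operatorname{Occ}_e(\xi)=\Phi(\xi^{e\to1})-\Phi(\xi^{e\to0}).$$
The derivative is computed by backpropagation, with slope $0$ at a kink. Both vectors have $\ell_1$ norm at most $M$ (Section 4.3), so we measure their distance in units of $M$.

**Definition 3.1.** For $0<q\le1/2$ and a given scheme, let
$$\operatorname{gap}(L,d,q)=\sup\ \frac1M\,\mathbb E\,\|\operatorname{Grad}(\xi)-\operatorname{Occ}(\xi)\|_1 .$$
The supremum is over all graphs, widths, weights, biases and features as above, and over all independent masks $\xi_e\sim\mathrm{Bernoulli}(\theta_e)$ with $\theta_e\in[q,1-q]$.

The choice $\theta_e=1-q$ is DropEdge [17]. Trivially, $\operatorname{gap}\le2$.

### 3.3 Functions of a Random Mask

On a cube of fair coins, put $\varepsilon_i=2\xi_i-1$ and expand $f=\sum_S\hat f(S)\prod_{i\in S}\varepsilon_i$, as in [13]. The operator $E_i$ averages over $\varepsilon_i$, and $\partial_if$ is defined by $f=E_if+\varepsilon_i\partial_if$. We write $\xi^i$ for $\xi$ with coordinate $i$ flipped, and $\|f\|_2^2=\mathbb E|f|^2$.

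Given weights $\mu_i\ge0$, let $\mu(S)=\sum_{i\in S}\mu_i$. The Laplacian $\Delta_\mu=\sum_i\mu_i(I-E_i)$ multiplies $\hat f(S)$ by $\mu(S)$. We write $\Delta$ when all weights are one. The Sobolev seminorm of order $1+s$ is
$$\|f\|_{\mu,s}^2=\sum_S\mu(S)^{1+s}|\hat f(S)|^2 .$$

## 4 Connecting Gradients and Occlusion in ReLU Networks

### 4.1 The Worst-Case Gap

**Theorem 4.1.** *Let $L\ge2$ and $N=qd\ge2$. In each of the three schemes,*
$$cN^{-1/4}\ \le\ \operatorname{gap}\ \le\ N^{-1/4}\exp\big(C\sqrt{L\log N}\big),\tag{a}$$
$$c\exp\Big(-\frac{C\log^2N}{L+\log N}\Big)\ \le\ \operatorname{gap}\ \le\ CL\exp\Big(-\frac{c\log^2N}{L+\log N}\Big).\tag{b}$$
*In the layerwise and input-level schemes, also*
$$\operatorname{gap}\le C\sqrt L/\log N.\tag{c}$$
*Hence in these two schemes, as $N\to\infty$, the gap tends to zero if and only if $L=o(\log^2N)$.*

The upper bounds are proved in Appendices A.4 and A.5, and the lower bounds in Section 6. The perturbation can be very light. At fixed depth it suffices that $qd\to\infty$, so the fraction of dropped edges may tend to zero.

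**Remark 4.2.** Some randomness is necessary. On a star with $d$ leaves, let $t=\sum_e(1-\xi_e)$ and $\Phi=(t-\frac12)^+/d$. Then $M=1$, and at the full graph $\operatorname{Grad}=0$ while $\|\operatorname{Occ}\|_1=\frac12$.

However, the randomness may come from the data. Suppose $G$ has independent edges with probabilities $p_e\le1-q$, as in a stochastic block model. Then $G$ is a $q$-thinning of a random host graph with edge probabilities $p_e/(1-q)$. Condition on the host and let $d$ be its maximum degree. For sum aggregation, Theorem 4.1 then applies to the ordinary explanations of $G$ itself, in the input-level scheme if $G$ is directed and in the undirected scheme otherwise.

### 4.2 A Single Nonlinearity

A Lipschitz bound limits the effect of one edge. It does not limit how quickly that effect changes when other edges are resampled. This is what seminorms of order above one measure, and ReLU barely increases them.

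**Theorem 4.3.** *For $0<s<1/2$ there is $\Lambda_s\ge1$ such that, for every cube, all positive weights $\mu$ and every vector-valued $z$,*
$$\|z^+\|_{\mu,s}^2\le\Lambda_s\|z\|_{\mu,s}^2 .$$
*One can take* (i) *$\Lambda_s\le1+Cs^2$ for $s\le c$, and* (ii) *$\Lambda_s\le\exp(C/(1-2s))$ for all $s<1/2$.*

The proof is in Appendix A.1. Since the seminorm is Hilbertian, a weight matrix costs only its spectral norm, whatever the width. The range $s<1/2$ will give the exponent $1/4$. The absence of a linear term in (i) lets regularity of order $s\approx L^{-1/2}$ survive $L$ layers.

### 4.3 Deep Networks on Arbitrary Graphs

Let $P_\ell=\|U^{(\ell)}\|I+\|W^{(\ell)}\|A$, a substochastic matrix. Put $\pi_L=\pi$ and $\pi_{\ell-1}=\pi_\ell P_\ell$. Define *influence bounds* by $K^{(0)}=0$ and
$$K_u^{(\ell)}(e)=\sum_wP_\ell(u,w)K_w^{(\ell-1)}(e)+R_\ell\sum_wA_{uw}\mathbf 1\{e(\ell,w,u)=e\},\qquad K_\Phi=\sum_u\pi(u)K_u^{(L)}. \tag{2}$$
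By induction, flipping $e$ moves $z_u^{(\ell)}$ and $x_u^{(\ell)}$ by at most $K_u^{(\ell)}(e)$, and $|\operatorname{Grad}_e|,|\operatorname{Occ}_e|\le K_\Phi(e)$. Write $K(F)=\sum_{e\in F}K(e)$. A variable controls at most one message into a given node in a given layer, so each of these vectors satisfies
$$\max_eK(e)\le M/d,\qquad K(\mathcal E)\le M .$$

For the upper bounds in Theorem 4.1 we may assume
$$M=1,\qquad R_\ell\ge1/(2L),\qquad d\ge2L^3.\tag{3}$$
Indeed, replacing $R_\ell$ by $R_\ell+M/L$ doubles $M$, and we can then rescale the features and biases. If $d<2L^3$, then $N<L^3$, and all three upper bounds exceed $2$ for suitable constants.

Different nodes depend on different edges at very different scales, so we give each node its own seminorm:
$$\Psi(y;K)=\sum_{S\ne\emptyset}\frac{|\hat y(S)|^2}{h_S(K)},\qquad h_S(K)=\Big(\sum_{e\in S}K(e)^{-1/(1+s)}\Big)^{-(1+s)} .$$
Thus $\Psi(y;K)=\|y\|_{\mu,s}^2$ with $\mu_e=K(e)^{-1/(1+s)}$. If $K(e)=0$, we discard the coordinate $e$ when $y$ does not depend on it, and otherwise set $\Psi=\infty$. The exponent is chosen to make $\Psi$ jointly convex in $(y,K)$, so that it passes through aggregation.

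**Proposition 4.4.** *Assume (3). Let the variables in $F\subseteq\mathcal E$ be fair coins, and fix the others to any binary values. If $y$ is $z_u^{(\ell)}$, $x_u^{(\ell)}$ or $\Phi$, and $K$ is its influence bound, then*
$$\Psi(y;K)\le5\Lambda_s^L\,K(F).$$

To connect this regularity to the gradient at a single mask $\xi$, let $g_u^{(\ell)}=\partial\Phi/\partial x_u^{(\ell)}$ at $\xi$. Note that $|g_u^{(\ell)}|\le\pi_\ell(u)$. Let $D_u^{(\ell)}$ be the diagonal projection onto the neurons active at $\xi$, and define
$$r_u^{(\ell)}(\xi')=x_u^{(\ell)}(\xi')-D_u^{(\ell)}z_u^{(\ell)}(\xi').$$
This equals $z^-(\xi')$ on active neurons and $z^+(\xi')$ on inactive ones. In particular, it is nonnegative and vanishes at $\xi'=\xi$.

**Proposition 4.5.** *Assume (3). If the binary masks $\xi,\xi'$ differ on the set $T$, then*
$$\Phi(\xi')-\Phi(\xi)-\langle\operatorname{Grad}(\xi),\xi'-\xi\rangle=\sum_{\ell,u}\langle g_u^{(\ell)},r_u^{(\ell)}(\xi')\rangle+\eta(\xi'),\qquad |\eta(\xi')|\le\frac{2L|T|}{d}K_\Phi(T).$$

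The proofs are in Appendices A.2 and A.3. Because the remainders are nonnegative, their absolute values over all single-edge flips add up to a Laplacian, which Proposition 4.4 controls. This gives (a) and (b). Part (c) needs a further argument, since small errors could accumulate across layers in a way that the values of $\Phi$ on the cube do not reveal.

## 5 Connections to Other Methods

### 5.1 Perturbation-based: GNNExplainer

Before its soft-mask relaxation, GNNExplainer [19] optimizes a distribution over subgraphs with independent edges. For a positive prediction, with $\sigma$ the sigmoid, the size-regularized objective is
$$\mathcal L(\theta)=\mathbb E_\theta[-\log\sigma(\Phi(\xi))]+\alpha\|\theta\|_1 .$$
Let $\bar G_e=\mathbb E_\theta[\sigma(-\Phi)\operatorname{Grad}_e]$ be the mean edge gradient of the log-probability. The Positive Gradients rule keeps $e$ if $\bar G_e>\alpha$ and discards it if $\bar G_e<\alpha$.

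**Corollary 5.1.** *Let $\theta$ be any local minimizer of $\mathcal L$ on $[q,1-q]^{\mathcal E}$. Call $e$ a violation if $\bar G_e>\alpha$ and $\theta_e\neq1-q$, or if $\bar G_e<\alpha$ and $\theta_e\ne q$. Then*
$$\sum_{\text{violations }e}|\bar G_e-\alpha|\le M\operatorname{gap}(L,d,q)+\frac{M^2}{8d}.$$

The proof is in Appendix A.6. No assumption on sign changes is needed, but the gradients are evaluated on the sampled subgraphs rather than on the full graph. The same proof bounds the $\ell_1$ bias of the straight-through estimator [6] for $\nabla\mathcal L$ by the same quantity.

### 5.2 Game-theoretic: Shapley Values

Let $\operatorname{Sh}$ be the Shapley value of the game $S\mapsto\Phi(\mathbf 1_S)$ on $\mathcal E$. This explanation of the unperturbed graph is close to an average of edge gradients.

**Corollary 5.2.** *Let $L,d\ge2$. Draw $\theta$ uniformly from $[0,1]$ and keep each variable independently with probability $\theta$. Then*
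$$\|\operatorname{Sh}-\mathbb E\operatorname{Grad}(\xi)\|_1\le M\,d^{-1/4}\exp\big(C\sqrt{L\log d}\big).$$

## 6 Worst-Case Networks

We now prove the lower bounds in Theorem 4.1. Take a star with $d$ leaves, aggregation weights $1/d$, scalar features equal to one, and readout at the center. Only the first layer passes messages, with $\|W^{(1)}\|=1$ and $U^{(1)}=0$. Thus $M=1$ and the three schemes agree. Let $\theta_e=1-q$, so that $t=\sum_e(1-\xi_e)$, summed over the $d$ incoming messages, is binomial with mean $N$. Unused layers are identities.

### 6.1 A Wide Network

By Chebyshev's inequality, for one of the two parities, $t$ has that parity and $|t-N|\le2\sqrt N$ with probability at least $3/8$. Call such values of $t$ *good*. Choose a power of two $p\le C\sqrt N$ and distinct integers $k_1,\dots,k_p$ of the other parity that include both neighbors of every good value.

The first layer computes the $3p$ neurons $(t-k_j+a)^+/(d\sqrt{3p})$ for $a\in\{-\frac12,0,\frac12\}$. Applying the orthonormal rows $(1,-2,1)/\sqrt6$ gives
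$$h_j=\big(\tfrac12-|t-k_j|\big)^+\big/\big(d\sqrt{18p}\big).$$
At most one $h_j$ is nonzero. Let $H$ be an orthogonal matrix with entries $\pm p^{-1/2}$. Give the second layer the pre-activation $(Hh,-Hh)/\sqrt2$, and take $w_{\rm out}=(2p)^{-1/2}\mathbf 1$. Then $\Phi=|h|/2$.

Near a good value $h$ vanishes identically, so $\operatorname{Grad}=0$. Flipping any edge moves $t$ to some $k_j$, so $\|\operatorname{Occ}\|_1=1/(4\sqrt{18p})\ge cN^{-1/4}$. This proves the lower bound in (a).

### 6.2 A Deep Network

On bounded inputs, projection onto a half-plane in $\mathbb R^2$ costs one normalized layer. Rotate the inward normal onto the first axis, protect the second coordinate with a large bias, and undo both in the next affine map.

Fix $m\ge2$ and $\phi=\pi/(2m)$. Project successively onto the half-planes of polar angles $[j\phi,j\phi+\pi]$, for $j=1,\dots,m$. This fixes the negative horizontal ray and turns the positive one to the vertical, shrinking it by $\lambda=\cos^m\phi\ge\exp(-\pi^2/(4m))$. The mirror-image projections then turn the negative ray to the vertical. So $2m$ layers compute $y\mapsto\lambda|y|$.

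Let $k=\lceil\log_2(4N+1)\rceil$. If $L<4k+2$, the lower bound in (b) follows from (a). Otherwise take $m=\lfloor(L-2)/(2k)\rfloor\ge2$. The folds $y\mapsto|y-2^j|$, for $j=k-1,\dots,0$, send the integers in $[0,2^k]$ alternately to $0$ and $1$. Starting from $t/d$, we therefore compute a value $y$ that alternates between $0$ and $\lambda^k/d$.

Finish with the neuron $(\pm(y-\lambda^k/(2d)))^+$. By Markov's inequality, for one choice of sign, $t\le4N$ and this neuron is strictly inactive with probability at least $3/8$. On that event $\operatorname{Grad}=0$ and $\|\operatorname{Occ}\|_1=\lambda^k/2\ge\frac12\exp(-Ck^2/L)$. This proves the lower bound in (b).

## 7 Conclusion

After light edge dropout on a high-degree graph, edge gradients approximate occlusion for every ReLU GNN of the form (1) below a critical depth. We identified the worst-case exponent at fixed depth and the exact order of the critical depth.

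The analysis has limitations. Errors are measured against $M$, which can greatly exceed the actual attributions. The examples in Section 6 show that no vanishing bound relative to $\|\operatorname{Occ}\|_1$ is possible in the worst case. Our constants are large, so the results do not account numerically for the low-degree benchmarks of [9]. Attention layers and GNNExplainer's soft-mask relaxation are not covered. In the undirected scheme, (b) locates the critical depth only within a factor $\log\log N$.

## A Proofs

### A.1 Proof of Theorem 4.3

Squared seminorms add over neurons, so we take $z$ to be scalar. We use the convention $0/0=0$ and begin with three lemmas.

**Lemma A.1.** *For $f\ge0$ and $i\neq j$, let $n_{ij}(f)=(E_j\partial_if)(E_i\partial_jf)/E_iE_jf$. For all weights $o_i\ge0$,*
$$\sum_{i\ne j}o_io_j\,\mathbb E\,n_{ij}(f)^2\le16\|\Delta_of\|_2^2 .$$

*Proof.* By continuity we may assume $f>0$. Put $\Gamma_j=(\partial_jf)^2/E_jf$ and $\Gamma=\sum_jo_j\Gamma_j$. Positivity gives $\Gamma_j\le|\partial_jf|\le E_jf$.

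Fix $i\ne j$ and all other coordinates, and write $f=m+a\varepsilon_i+b\varepsilon_j+\zeta\varepsilon_i\varepsilon_j$. Set
$$n=n_{ij}=\frac{ab}m,\qquad \nu=\zeta-n,\qquad X_{ij}=\frac{\nu^2m^2}{m^2-a^2}\ge\nu^2 .$$
Then
$$\Gamma_j=\frac{(b+\zeta\varepsilon_i)^2}{m+a\varepsilon_i}=\frac{b^2}{m^2}(m+a\varepsilon_i)+\frac{2b\nu}m\varepsilon_i+\nu^2\frac{m-a\varepsilon_i}{m^2-a^2},$$
so that
$$E_i\Gamma_j=\frac{b^2+X_{ij}}m,\qquad a\,\partial_i\Gamma_j=\zeta^2-X_{ij}.\tag{4}$$
Symmetrically, $E_j\Gamma_i=(a^2+X_{ji})/m$, and this is at most $m$. Since $n^2\le2\zeta^2+2X_{ij}$,
$$E_iE_j[\Gamma_i\Gamma_j]=\frac{(b^2+X_{ij})(a^2+X_{ji})}{m^2}\le n^2+X_{ji}+X_{ij}\le2\zeta^2+3X_{ij}+X_{ji}.\tag{5}$$

Let $X=\sum_{i\ne j}o_io_j\mathbb EX_{ij}$ and $H=\|\Delta_of\|_2$. By Parseval,
$$H^2=\sum_io_i^2\,\mathbb E(\partial_if)^2+\sum_{i\ne j}o_io_j\,\mathbb E(\partial_i\partial_jf)^2 .$$
Hence (5) gives $\|\Gamma\|_2^2\le2H^2+4X$.

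Next, $\mathbb E[\Gamma\Delta_of]=\sum_{i\ne j}o_io_j\mathbb E[\partial_i\Gamma_j\,\partial_if]$. As $\Gamma_j$ does not depend on $\varepsilon_j$, we may replace $\partial_if$ by $a$. Then (4) gives $X\le H^2+H\|\Gamma\|_2$. The two inequalities imply $\|\Gamma\|_2\le6H$ and $X\le7H^2$. The sum in the lemma is at most $2H^2+2X\le16H^2$. ∎

Now suppose that some coordinates of a cube are designated *light*. Decompose a function orthogonally as
$$f=m+\sum_{i\text{ light}}a_i\varepsilon_i+r,\qquad m=\mathbb Ef,\quad a_i=\hat f(\{i\}).$$
We call $f-r$ the *affine part*. Put $\Xi(a)=\sum_{i\ne j}a_i^2a_j^2$ and $\rho^2=|a|^2-\max_ia_i^2$, so that $\Xi(a)\ge\rho^2|a|^2$. For $f\ge0$, define
$$\mathcal N(f)^2=\|r\|_2^2+\Xi(a)/m^2 .$$

**Lemma A.2.** *If $f,f'\ge0$ and $ff'=0$, then $\partial_if\,\partial_if'\le0$ for all $i$, and*
$$Q(f,f'):=\mathbb Ef\,\mathbb Ef'+\sum_i\mathbb E[\partial_if\,\partial_if']\le65\,\mathcal N(f)\mathcal N(f').$$

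*Proof.* The first claim follows from $4\partial_if\,\partial_if'=-f(\xi)f'(\xi^i)-f(\xi^i)f'(\xi)$. For the second, assume neither function is identically zero, and use primes for the data of $f'$. Call $f$ *flat* if $|a|\le m/8$ and $\|r\|_2\le m/8$.

*Neither function is flat.* If $|a|>m/8$, then $\rho\le8\rho|a|/m\le8\mathcal N(f)$. Otherwise $\rho\le m/8<\|r\|_2$. So $\rho\le8\mathcal N(f)$, and likewise $\rho'\le8\mathcal N(f')$. Let $S_0$ consist of one index maximizing $|a_i|$ and one maximizing $|a_i'|$, with $S_0=\emptyset$ if no coordinate is light. Dropping the terms $i\notin S_0$ and using $\mathbb E[ff']=0$,
$$Q\le\sum_{S\ne\emptyset}(|S\cap S_0|-1)\hat f(S)\hat f'(S)\le\rho\rho'+\|r\|_2\|r'\|_2\le65\,\mathcal N(f)\mathcal N(f').$$

*One function, say $f$, is flat.* Let $p=\Pr(f=0)$. Chebyshev's inequality gives $p\le1/32$. Where $f=0$, either $|r|\ge m/2$ or $\langle a,\varepsilon\rangle^2-|a|^2\ge15m^2/64$. The latter variable has second moment $2\Xi(a)$. Hence $m^2p\le37\mathcal N(f)^2$.

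The affine part $\lambda'$ of $f'$ satisfies $\mathbb E\lambda'^4\le3\|\lambda'\|_2^4$. Since $f'$ is supported on $\{f=0\}$, Hölder's inequality gives
$$\|\lambda'\|_2^2=\mathbb E[f'\lambda']\le(3p)^{1/4}\|f'\|_2\|\lambda'\|_2 .$$
Thus $\|\lambda'\|_2^2\le\frac12\|f'\|_2^2$, and so $\|f'\|_2^2\le2\|r'\|_2^2$. Finally,
$$Q\le m\,\mathbb Ef'\le m\sqrt p\,\|f'\|_2\le\sqrt{74}\,\mathcal N(f)\mathcal N(f').\qquad∎$$

For $t>0$, let $J_t$ contain each $i$ independently with probability $1-\exp(-t\mu_i)$. Let $f_t$ be the restriction of $f$ obtained by fixing the coordinates outside $J_t$ uniformly at random. Call $i$ light if $t\mu_i\le1$. Define
$$\beta_f(t)=\sum_S\min\{1,t^2\mu(S)^2\}\hat f(S)^2,\qquad\text{so that}\qquad\int_0^\infty\beta_f(t)\frac{dt}{t^{2+s}}=\frac{2\|f\|_{\mu,s}^2}{1-s^2}.\tag{6}$$

**Lemma A.3.** *The remainder $r$ of $f_t$ satisfies $\mathbb E\|r\|_2^2\le\beta_f(t)$. If $f\ge0$, then $\mathbb E\,\mathcal N(f_t)^2\le65\beta_f(t)$.*

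*Proof.* In $\mathbb E\|r\|_2^2$, the coefficient of $\hat f(S)^2$ is the probability that $S\cap J_t$ is neither empty nor a light singleton. If $t\mu(S)\le1$, all of $S$ is light and this probability is at most $t^2\mu(S)^2$. This proves the first claim.

For the second, let $o_i=\exp(t\mu_i)-1\le2t\mu_i$ for light $i$, and $o_i=0$ otherwise. For distinct light $i,j\notin J$ we have $\Pr(J_t=J\cup\{i,j\})=o_io_j\Pr(J_t=J)$. On the former event, $a_ia_j/m=n_{ij}(E_Jf)$, where $E_J$ averages over $J$. By Lemma A.1,
$$\mathbb E\frac{\Xi(a)}{m^2}\le16\,\mathbb E\|\Delta_oE_{J_t}f\|_2^2\le64\sum_St^2\mu(S)^2\exp(-t\mu(S))\hat f(S)^2\le64\beta_f(t).\qquad∎$$

**Proof of (i).** Let $f=z^+$ and $f'=z^-$. For $x\ge0$,
$$x^{1+s}=c_s\int_0^\infty\big(\exp(-tx)-1+tx\big)\frac{dt}{t^{2+s}},\qquad c_s=\frac{s(1+s)}{\Gamma(1-s)}\le2s,$$
where $\Gamma$ now denotes the gamma function. Since $\mathbb E[ff']=0$, the inner product associated with our seminorm is $\langle f,f'\rangle_{\mu,s}=c_s\int_0^\infty Q_t\,t^{-2-s}dt$, where
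$$Q_t=\sum_S\exp(-t\mu(S))\hat f(S)\hat f'(S)+\sum_it\mu_i\,\mathbb E[\partial_if\,\partial_if'] .$$
The terms of the second sum are nonpositive. Replacing $t\mu_i$ there by the smaller number $1-\exp(-t\mu_i)$ therefore increases the expression, and turns it into $\mathbb EQ(f_t,f'_t)$. Lemmas A.2 and A.3 give $Q_t\le65^2\sqrt{\beta_f(t)\beta_{f'}(t)}$. By Cauchy–Schwarz and (6),
$$\langle f,f'\rangle_{\mu,s}\le Cs\,\|f\|_{\mu,s}\|f'\|_{\mu,s}.$$
Expanding $z=f-f'$ and completing the square gives $\|z\|_{\mu,s}^2\ge(1-C^2s^2)\|f\|_{\mu,s}^2$. ∎

**Proof of (ii).** Let $v=|z|$. Since $z^+=(z+v)/2$, it suffices to bound $\|v\|_{\mu,s}$. Put $\beta^*(t)=\sum_S\Pr(|S\cap J_t|\ge2)\hat v(S)^2$. We claim that, for $0<\delta\le1/4$,
$$\beta^*(\delta t)\le C\delta^{3/2}\beta_v(t)+C\beta_z(t).\tag{7}$$

Generate $J_{\delta t}$ by independently thinning $J_t$. Each light coordinate survives with probability at most $2\delta$. For functions on the cube indexed by $J_t$, define the seminorm
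$$\mathcal R(f)^2=\sum_S\Pr(|S\cap J_{\delta t}|\ge2\mid J_t)\,\hat f(S)^2\le\|f\|_2^2 .$$
Then $\beta^*(\delta t)=\mathbb E\mathcal R(v_t)^2$. Write $z_t=\lambda+r$, with affine part $\lambda=m+\langle a,\varepsilon\rangle$. We have $\mathcal R(v_t)\le\mathcal R(|\lambda|)+\|r\|_2$. By Lemma A.3, (7) follows from the two estimates
$$\mathcal R(|\lambda|)^2\le C\delta^{3/2}\frac{\Xi(a)}{\|\lambda\|_2^2},\qquad \frac{\sqrt{\Xi(a)}}{\|\lambda\|_2}\le C\big(\mathcal N(v_t)+\|r\|_2\big).\tag{8}$$

*First estimate.* Let coordinate $1$ maximize $|a_i|$, and put $\mathcal S(f)^2=\sum_S(1-(1-2\delta)^{|S|})\hat f(S)^2$. If two coordinates survive, one of them is not $1$. A union bound therefore gives
$$\mathcal R(|\lambda|)^2\le2\delta\sum_{j\ne1}\mathcal S(\partial_j|\lambda|)^2 .$$
The function $\partial_j|\lambda|$ is $a_j$ times the average, over $\tau\in[-1,1]$, of the halfspaces $f=\operatorname{sgn}(m+\tau a_j+\sum_{i\ne j}a_i\varepsilon_i)$.

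Every halfspace satisfies $\mathcal S(f)^2\le C\sqrt{\delta\operatorname{Var}f}$, by Peres's argument, which we recall. Split the coordinates at random into $n=\lfloor1/\delta\rfloor$ buckets, and multiply a uniform input by one sign per bucket. This gives a random halfspace $\tilde f$ of $n$ signs, with $\mathbb E\operatorname{Var}\tilde f\le\operatorname{Var}f$. Its total influence is the sum of its absolute degree-one coefficients, hence at most $(n\operatorname{Var}\tilde f)^{1/2}$. Flipping a random bucket flips each original coordinate independently with probability $1/n\ge\delta$. So $\mathcal S(f)^2$ is at most $2/n$ times the expected total influence, as required.

If $|m|\ge2|a|$, a fourth-moment bound gives $\operatorname{Var}f\le C|a|^4/m^4$ for our halfspaces. Hence in all cases $\sqrt{\operatorname{Var}f}\le C|a|^2/\|\lambda\|_2^2$. Convexity of $\mathcal S^2$ and the inequality $\rho^2|a|^2\le\Xi(a)$ give the first estimate.

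*Second estimate.* Let $\lambda'=m'+\langle a',\varepsilon\rangle$ be the affine part of $v_t$, and let $\omega=\||\lambda|-\lambda'\|_2\le\|r\|_2+\mathcal N(v_t)$. If $\omega\ge\|\lambda\|_2$, use $\sqrt{\Xi(a)}\le\|\lambda\|_2^2$.

Otherwise $m'\le\|\lambda'\|_2\le2\|\lambda\|_2$ and $\mathbb E|\lambda^2-\lambda'^2|\le3\omega\|\lambda\|_2$. A polynomial $f$ of degree two satisfies $\|f\|_2\le8\,\mathbb E|f|$ [13, Theorem 9.22]. The degree-two part of $\lambda^2$ has norm $\sqrt{2\Xi(a)}$. Therefore $\sqrt{\Xi(a)}\le\sqrt{\Xi(a')}+C\omega\|\lambda\|_2$. Dividing by $\|\lambda\|_2\ge m'/2$ completes (8), and so (7).

To finish, note that
$$\mu(S)^{1+s}\le C\sum_{i\in S}\mu_i^{1+s}+C\int_0^\infty\Pr(|S\cap J_t|\ge2)\frac{dt}{t^{2+s}}.$$
This is clear if some $\mu_i\ge\mu(S)/3$. Otherwise $S$ splits into two parts of weight at least $\mu(S)/3$, and $J_t$ meets both with probability at least $c$ once $t\ge1/\mu(S)$.

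Multiply by $\hat v(S)^2$ and sum over $S$. The first term contributes at most $C\|z\|_{\mu,s}^2$, since $|\partial_iv|\le|\partial_iz|$. For the second, substitute $t\mapsto\delta t$ and use (7) and (6). We obtain, for an absolute $C_0\ge1$,
$$\|v\|_{\mu,s}^2\le C_0\delta^{1/2-s}\|v\|_{\mu,s}^2+C_0\delta^{-3/2}\|z\|_{\mu,s}^2 .$$
Choose $\delta$ so that $C_0\delta^{1/2-s}=1/2$. ∎

### A.2 Proof of Proposition 4.4

The function $h_S$ is a multiple of a power mean with negative exponent. It is thus nondecreasing, homogeneous of degree one, and superadditive. Since $|a+b|^2/(h+h')\le|a|^2/h+|b|^2/h'$, for any matrix $B$ we have
$$\Psi(y+y';K+K')\le\Psi(y;K)+\Psi(y';K'),\qquad\Psi(By;\|B\|K)\le\|B\|\Psi(y;K).\tag{9}$$

We also need a product rule. If $|y|\le R$ pointwise, $\max K\le R/L^2$ and $e\in F$, then
$$\Psi(\xi_ey;K+R\mathbf 1_e)\le\Big(1+\frac3{2L}\Big)\Psi(y;K)+R.\tag{10}$$
To see this, let $S\not\ni e$. The coefficients of $\xi_ey$ at $S$ and at $S\cup\{e\}$ both equal $\frac12(\hat y(S)+\hat y(S\cup\{e\}))$. For $S=\emptyset$, this has norm at most $R/2$ and contributes at most $R/4$.

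For $S\ne\emptyset$, the new weight of $e$ is at most $R^{-1/(1+s)}\le\mu(S)/L$. The two sets together then contribute at most
$$\tfrac12\big(|\hat y(S)|^2+|\hat y(S\cup\{e\})|^2\big)\,\mu(S)^{1+s}\,(2+3/L).$$
Summing over $S$ proves (10).

Suppose now that $\Psi(x_w^{(\ell-1)};K_w^{(\ell-1)})\le\gamma K_w^{(\ell-1)}(F)$ for all $w$, with $\gamma\ge1$. This holds with $\gamma=1$ for $\ell=1$. By (3), $1/d\le R_\ell/L^2$, so (10) applies to each message in (1) whose variable lies in $F$. Every other message is multiplied by a constant $0$ or $1$. Adding the terms of (1) using (9) and (2),
$$\Psi(z_u^{(\ell)};K_u^{(\ell)})\le\Big(1+\frac3{2L}\Big)\gamma K_u^{(\ell)}(F).$$
By Theorem 4.3, passing to $x_u^{(\ell)}$ costs a factor $\Lambda_s$. We conclude by induction, since $(1+\frac3{2L})^L\le5$. The bound for $\Phi$ follows from (9). ∎

### A.3 Proof of Proposition 4.5

Let $\delta$ denote the change from $\xi$ to $\xi'$. Suppressing layer indices, $\delta x_u=D_u\delta z_u+r_u(\xi')$ and
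$$\delta z_u=U\delta x_u+\sum_wA_{uw}\big(\xi_eW\delta x_w+\delta\xi_e\,Wx_w(\xi)+\delta\xi_e\,W\delta x_w\big),$$
where $e=e(\ell,w,u)$ and the right side refers to the previous layer.

Without $r_u$ and the last term, this is the chain-rule recursion for $\langle\operatorname{Grad}(\xi),\xi'-\xi\rangle$. The recursion is linear, so each extra term contributes its inner product with $g_u^{(\ell)}$. Since $|\delta x_w|\le|T|/d$ and $R_\ell\ge1/(2L)$, the last terms contribute at most
$$\frac{|T|}d\sum_{\ell,u,w}\pi_\ell(u)A_{uw}\mathbf 1\{e(\ell,w,u)\in T\}\le\frac{2L|T|}dK_\Phi(T).\qquad∎$$

### A.4 Proof of the Upper Bounds in Theorem 4.1(a) and (b)

Let $\gamma_e=\Phi(\xi^e)-\Phi(\xi)-\langle\operatorname{Grad}(\xi),\xi^e-\xi\rangle$, so that $|\gamma_e|=|\operatorname{Grad}_e-\operatorname{Occ}_e|$.

Sample $\xi$ in two stages. First put each variable in a set $F$ independently with probability $2q$. Then toss fair coins on $F$, and coins of bias $(\theta_e-q)/(1-2q)$ elsewhere. Conditioning on $e\in F$ makes $\xi_e$ fair and does not affect the other coordinates. Hence $\mathbb E|\gamma_e|\le2\,\mathbb E[|\gamma_e|\mid e\in F]$, and
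$$\mathbb E\|\operatorname{Grad}-\operatorname{Occ}\|_1\le\frac1q\,\mathbb E\sum_{e\in F}|\gamma_e|.\tag{11}$$

Condition on $F$ and on the variables outside it. At each node and layer, the vectors $r(\xi^e)$ are nonnegative, and
$$\sum_{e\in F}r(\xi^e)=2(D\Delta z-\Delta x)(\xi).$$
In Proposition 4.5, replace each coordinate of $g_u^{(\ell)}$ by its absolute value and sum over $e$. This gives
$$\sum_{e\in F}|\gamma_e|\le2\sum_{\ell,u}\pi_\ell(u)\big(|\Delta z_u^{(\ell)}|+|\Delta x_u^{(\ell)}|\big)+\frac{2L}dK_\Phi(F).\tag{12}$$

The power mean inequality gives $h_S(K)\le|S|^{-2-s}K(S)$. Also $K(S)/|S|\le1/d$. Thus $|S|^2h_S(K)\le K(F)^{1-s}d^{-s}$ for all $S\subseteq F$. By Proposition 4.4, every $y\in\{z_u^{(\ell)},x_u^{(\ell)}\}$ satisfies
$$\|\Delta y\|_2^2\le5\Lambda_s^L\,K(F)^{2-s}d^{-s}.$$
Take square roots and average over $F$, using $\mathbb EK(F)\le2q$ and Jensen's inequality. With (11) and (12), we obtain
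$$\operatorname{gap}\le CL\,\Lambda_s^{L/2}N^{-s/2}.$$

For (a), the bound is trivial if $L>\log N$. Otherwise take $s=\frac12-\frac14\sqrt{L/\log N}$ and use Theorem 4.3(ii). For (b), take $s=c\log N/(L+\log N)$ with $c$ small. Theorem 4.3(i) then gives $\Lambda_s^{L/2}\le N^{s/4}$. ∎

### A.5 Proof of Theorem 4.1(c)

We compare both explanations with a finite difference averaged over many scales. We may assume that $N$ is large and $L\le\log^2N$. Put $k=\lfloor N^{1/4}\rfloor$.

**Reduction to blocks.** In the two directed schemes, the variables are partitioned into *stars*. A star consists of the variables for the arcs into one node $a$, and acts in one layer or in all layers. Let $\iota=\sum_\ell\pi_\ell(a)R_\ell$, summed over the layers in which the star acts. The values $\iota$ of all stars add up to at most one.

Choose $F$ as in (11). Within each star, sort the variables of $F$ by decreasing weight $A_{aw}$ and cut them into blocks of size $k$, the last possibly smaller. For a block $B$ with largest weight $A^*$, put $\kappa=A^*\iota$. We will show that, given $F$ and all variables outside $B$,
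$$\mathbb E\sum_{e\in B}|\gamma_e|\le Ck\kappa\,\frac{\sqrt L}{\log N}.\tag{13}$$
For each block after the first, $kA^*$ is at most the total weight of the preceding block. So within a star $\mathbb E\sum_BkA^*\le k/d+2q\le3q$. Summing (13) over blocks and stars and using (11) then proves (c).

Fix $B$, and let $\Delta$ act on its cube. Let $\sigma_\ell=A^*R_\ell$ in the layers where the star acts, and $\sigma_\ell=0$ in the others. Define $\kappa^{(0)}=0$ and $\kappa^{(\ell)}=P_\ell\kappa^{(\ell-1)}+\sigma_\ell\mathbf 1_a$. For $e\in B$,
$$K_u^{(\ell)}(e)\le\kappa_u^{(\ell)},\qquad K_\Phi(e)\le\kappa=\sum_\ell\pi_\ell(a)\sigma_\ell,\qquad\sum_u\pi_\ell(u)\kappa_u^{(\ell)}\le\kappa .$$

**A multiscale difference.** Fix $\xi$. Either the set where $\gamma_e>0$ or the set where $\gamma_e<0$ is a set $B'\subseteq B$ with $\sum_B|\gamma_e|\le2|\sum_{B'}\gamma_e|$. If $|B'|<\sqrt k$, this is at most $4\sqrt k\,\kappa$, which is within the bound (13). So assume $|B'|\ge\sqrt k$.

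For $t\in[k^{-1/2},k^{-1/4}]$, obtain $\xi'$ from $\xi$ by resampling each coordinate of $B$ with probability $1-\exp(-t)$. Let $T$ be the set of flipped coordinates and $Y=|T\cap B'|$. The binomial $Y$ has variance at least $t|B'|/8\ge1/8$. Its fourth moment therefore gives $\mathbb E|Y-\mathbb EY|\ge c\sqrt{t|B'|}$. Define
$$\varphi_t=|B'|\,\frac{\operatorname{sgn}(Y-\mathbb EY)-\mathbb E\operatorname{sgn}(Y-\mathbb EY)}{\mathbb E|Y-\mathbb EY|},\qquad \mathcal Dy=\frac4{\log k}\int_{k^{-1/2}}^{k^{-1/4}}\mathbb E_T[\varphi_t\,y(\xi')]\,\frac{dt}t .$$
Then $\mathbb E_T\varphi_t=0$ and $|\varphi_t|\le C\sqrt{k/t}$. By symmetry and independence, $\mathbb E_T[\varphi_t\mathbf 1\{e\in T\}]=\mathbf 1\{e\in B'\}$. Applying $\mathcal D$ to Proposition 4.5 yields
$$\sum_{e\in B'}\gamma_e=\sum_{\ell,u}\langle g_u^{(\ell)},\mathcal Dr_u^{(\ell)}\rangle+\mathcal D\eta-\mathcal DZ,\tag{14}$$
where $Z(\xi')=\Phi(\xi')-\Phi(\xi)-\sum_{e\in T}(\Phi(\xi^e)-\Phi(\xi))$. The bounds below are uniform in $B'$, so its dependence on $\xi$ is harmless.

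**The last two terms.** First, $|\mathcal D\eta|\le Ck^{3/4}Lk^2\kappa/d\le Ck\kappa/\log N$.

Next, let $\psi(j)=(-1)^j-1+2j$. This function is $4$-Lipschitz on the nonnegative integers and satisfies $\psi(j)^2\le8j(j-1)$. Hence $\operatorname{Var}\psi(|S\cap T|)\le C\min\{t|S|,t^2|S|^2\}$. By Parseval, and Proposition 4.4 applied to $B$,
$$\mathbb E_\xi\operatorname{Var}_TZ=\sum_S\hat\Phi(S)^2\operatorname{Var}\psi(|S\cap T|)\le Ct^{1+s}\sum_S|S|^{1+s}\hat\Phi(S)^2\le Ct^{1+s}\Lambda_s^Lk\kappa^2 .$$
Take $s=c/\sqrt L$, so that $\Lambda_s^L\le C$. Since $\varphi_t$ has mean zero,
$$\mathbb E|\mathcal DZ|\le Ck\kappa\,k^{-s/8}\le Ck\kappa\sqrt L/\log k .$$

**The switched neurons.** If $y\ge0$ and $y(\xi)=0$, then
$$|\mathcal Dy|\le\frac{C\sqrt k}{\log k}\int_0^\infty\big(\exp(-t\Delta)y-y\big)(\xi)\,\frac{dt}{t^{3/2}}\le\frac{C\sqrt k}{\log k}\,|\Delta^{1/2}y(\xi)| ,$$
because the integral equals $-2\sqrt\pi\,\Delta^{1/2}y(\xi)$. This applies to each coordinate of $r_u^{(\ell)}$. To prove (13), it remains to show that
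$$\sum_{\ell,u}\mathbb E\Big[\pi_\ell(u)\,|\Delta^{1/2}z^-|+|(I-D)g|\,|\Delta^{1/2}x|\Big]\le C\sqrt{Lk}\,\kappa,\tag{15}$$
where $z,x,D,g$ carry the indices $\ell,u$. Nodes with $\kappa_u^{(\ell)}=0$ contribute nothing and are omitted. Each of the two terms involves signal removed by ReLU, and these losses telescope.

*Forward pass.* Write $[y]=\|\Delta^{1/2}y\|_2=(\sum_e\mathbb E|\partial_ey|^2)^{1/2}$. The first claim of Lemma A.2 gives $[x]^2+[z^-]^2\le[z]^2$. Since $[z]\le\sqrt k\,\kappa_u^{(\ell)}$,
$$[z^-]^2\le2\sqrt k\,\kappa_u^{(\ell)}\big([z]-[x]\big).$$
Minkowski's inequality, applied to single flips in (1), gives
$$[z_u^{(\ell)}]\le\sum_wP_\ell(u,w)[x_w^{(\ell-1)}]+\sqrt k\,\sigma_\ell\mathbf 1\{u=a\}.$$
Multiplying by $\pi_\ell(u)$ and summing, we get $\sum_{\ell,u}\pi_\ell(u)([z]-[x])\le\sqrt k\,\kappa$. By Cauchy–Schwarz, $\sum_{\ell,u}\pi_\ell(u)[z^-]\le\sqrt{2Lk}\,\kappa$.

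*Backward pass.* Let $\lambda_u^{(\ell)}=|g|-|Dg|$, so that $|(I-D)g|^2\le2\pi_\ell(u)\lambda_u^{(\ell)}$. Backpropagation gives $|g_w^{(\ell-1)}|\le\sum_u|D_u^{(\ell)}g_u^{(\ell)}|P_\ell(u,w)$. Hence $V_\ell=\sum_u|g_u^{(\ell)}|\kappa_u^{(\ell)}$ satisfies
$$V_{\ell-1}\le V_\ell-\sum_u\lambda_u^{(\ell)}\kappa_u^{(\ell)} .$$
It follows that $\sum_{\ell,u}\lambda_u^{(\ell)}\kappa_u^{(\ell)}\le V_L\le\kappa$ for every $\xi$. By Cauchy–Schwarz, the second part of (15) is at most
$$\sqrt{2\kappa}\,\Big(\sum_{\ell,u}\pi_\ell(u)[x]^2/\kappa_u^{(\ell)}\Big)^{1/2}\le\sqrt{2Lk}\,\kappa .$$
This proves (15), hence (13) and (c). The final assertion of Theorem 4.1 follows from (c) and the lower bound in (b). ∎

### A.6 Proofs of Corollaries 5.1 and 5.2

Let $\psi=\log\sigma$ and $\bar O_e=\mathbb E_\theta[\psi(\Phi(\xi^{e\to1}))-\psi(\Phi(\xi^{e\to0}))]$. Then $\partial\mathcal L/\partial\theta_e=\alpha-\bar O_e$. We have $|\psi'|\le1$, $|\psi''|\le1/4$ and $\sum_e\operatorname{Occ}_e^2\le M^2/d$. Taylor's theorem gives
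$$\|\bar G-\bar O\|_1\le M\operatorname{gap}+M^2/(8d).$$
At a local minimizer, $\theta_e<1-q$ implies $\bar O_e\le\alpha$, and $\theta_e>q$ implies $\bar O_e\ge\alpha$. So every violation satisfies $|\bar G_e-\alpha|\le|\bar G_e-\bar O_e|$. This proves Corollary 5.1.

Owen's formula [15] states that $\operatorname{Sh}=\int_0^1\mathbb E_\theta\operatorname{Occ}\,d\theta$. For each $\theta$, apply Theorem 4.1(a) with $q=\min(\theta,1-\theta)$, using the trivial bound when $qd<2$. Since $q^{-1/4}$ is integrable, Corollary 5.2 follows. ∎
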